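# Which rates of convergence occur in trend estimation with stationary errors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trend of bounded variation is observed in stationary noise with summable covariances and fourth-order cumulants. Neumann and Leucht (2025) bounded the risk of Haar thresholding under these moment conditions by $O(n^{-2/3}\log n)$. We keep the error process fixed while $n$ grows and determine which sequences of risks occur. The minimax risks always satisfy $\sum_{n\le N}n(R_n^*)^3=O(\log N)$. Conversely, every mildly regular sequence $r_n\ge n^{-2/3}$ with this property is the exact order of the minimax risk for some ergodic process whose first four moments are those of Gaussian white noise. A similar criterion describes the thresholding estimator. We also show that no data-driven threshold can, in general, adapt to the variation of the trend.

## 1. Introduction

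We study the estimation of a trend of bounded total variation from $n$ consecutive observations of a time series. With independent Gaussian errors the minimax mean squared error is of order $n^{-2/3}$. This rate is attained by wavelet shrinkage (Donoho and Johnstone, 1998) and by least squares with a total variation penalty (Mammen and van de Geer, 1997), whereas linear smoothers only reach $n^{-1/2}$. For independent non-Gaussian errors, Delyon and Juditsky (1996) and Averkamp and Houdré (2005) gave conditions under which thresholding retains the Gaussian rates. Li and Neykov (2026) treat general function classes under noise of finite variance. Less is known when dependent errors are restricted only through their moments. Marteau and Sapatinas (2017) showed that such weak assumptions change the rates of signal detection.

The work closest to ours is Neumann and Leucht (2025), henceforth NL. Assuming summable covariances and fourth-order cumulants, they proved the bound $O(n^{-2/3}\log n)$ for a Haar thresholding estimator. They removed the logarithm under an additional majorization condition on the empirical wavelet coefficients.

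One might try to show that a logarithm is needed by choosing a new unfavourable error law for every $n$. In a time series model, however, there is usually one stationary error process, which is observed over a growing window. We therefore ask how the risk can depend on $n$ for one and the same process.

The answer is not a single rate. For every process, the risk of the estimator of NL is of order $n^{-2/3}$ on logarithmic average over $n$. Nevertheless, for some processes no estimator attains this order for all $n$, even if it knows the error law. We give necessary and sufficient conditions which describe how large and how frequent the exceptions can be.

Differences between fixed-law and uniform asymptotics are known for the unknown function; see Brown, Low and Zhao (1997) and Antos and Lugosi (1998). Here it is the noise that is fixed, and the risk remains uniform over the trend. Our criteria resemble the series conditions by which Baum and Katz (1965) and Heyde (1967) relate moments to rates in classical limit theorems.

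Section 2 introduces the model and the estimators. Section 3 shows, without reference to estimation, how many large excursions a stationary process can have. Section 4 applies this to thresholding, to the minimax risk and to adaptation. The proofs are given in Section 5, and some auxiliary results are deferred to Section 6.

## 2. Assumptions and an outline of the results

As in NL, the design points matter only through their order. We therefore write
$$Y_t=m_t+\varepsilon_t,\qquad t=1,\dots,n,$$
where $m\in\mathbb R^n$ is unknown and $(\varepsilon_t)_{t\in\mathbb Z}$ does not depend on $n$. The first two assumptions are those of NL.

**(A1)** $\mathrm{TV}(m):=\sum_{t<n}|m_{t+1}-m_t|\le V$.

**(A2)** $E\varepsilon_t=0$, $\ \sup_s\sum_t|\mathrm{cov}(\varepsilon_s,\varepsilon_t)|\le C_1$, and $\ \sup_s\sum_{t,u,v}|\mathrm{cum}(\varepsilon_s,\varepsilon_t,\varepsilon_u,\varepsilon_v)|\le C_2$.

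**(A3)** $(\varepsilon_t)$ is strictly stationary.

We call a process *pseudo-Gaussian* if it is strictly stationary and ergodic and its joint moments up to order four equal those of i.i.d. $N(0,1)$ variables. Such a process satisfies (A2) with $C_1=1$ and $C_2=0$.

Let $\|\cdot\|$ be the Euclidean norm and $\|\cdot\|_p$ the $L^p$ norm of a random variable. Put
$$R_n(\hat m,V)=\sup_{\mathrm{TV}(m)\le V}E\big[n^{-1}\|\hat m-m\|^2\big],\qquad R_n^*(V)=\inf_{\hat m}R_n(\hat m,V).$$
The infimum includes estimators which use the law of $(\varepsilon_t)$. The case $V=0$ corresponds to constant trends. Unless stated otherwise, $V>0$ is fixed, and $c,C$ denote positive constants which do not depend on $n$ or $N$.

We recall the basis of NL, Section 4.1, in Euclidean normalization. Let $I_{j,l}=\{t:(l-1)2^{-j}<t/n\le l2^{-j}\}$ and $\ell_j=n2^{-j}$. If the halves $I'=I_{j+1,2l-1}$ and $I''=I_{j+1,2l}$ have sizes $n_1,n_2\ge1$, set
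$$\varphi_{j,l}=(1/n_1+1/n_2)^{-1/2}\big(\mathbf 1_{I'}/n_1-\mathbf 1_{I''}/n_2\big).$$
Together with $n^{-1/2}\mathbf 1$, these vectors form an orthonormal basis of $\mathbb R^n$. Each $I_{j,l}$ has $\lfloor\ell_j\rfloor$ or $\lceil\ell_j\rceil$ elements. Hence, whenever $\varphi_{j,l}$ is defined,
$$1/2\le n_1/n_2\le2,\qquad \ell_j/2\le n_1+n_2\le2\ell_j.\tag{2.1}$$

For $\lambda>0$, the estimator $\hat m_{n,\lambda}$ keeps the sample mean and replaces each $y=\langle Y,\varphi_{j,l}\rangle$ by a value $\hat\beta$ such that
$$\hat\beta=0\ \text{ if }|y|<\tau_j,\qquad|\hat\beta-y|\le\tau_j\ \text{ otherwise},\qquad\text{where }\tau_j=\lambda\ell_j^{-1/2}.\tag{2.2}$$
This covers hard and soft thresholding. The estimator $\hat m_n$ of NL uses $\lambda=Kn^{1/3}$, with a fixed $K>0$, and leaves the levels with $2^j<n^{1/3}$ unchanged. We also use the constrained least squares estimator
$$\tilde m_n=\arg\min\{\|Y-x\|:\ \mathrm{TV}(x)\le V\}.$$

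The logarithm in NL arises because each of about $\log n$ levels may spend its whole fourth moment on coefficients just above the threshold. In terms of the errors, this means partial sums of size $n^{1/3}$ over windows of many different lengths. Under (A3), each window length has only one fourth moment to spend, and different sample sizes call for partial sums of different sizes. The sample sizes up to $N$ form about $\log N$ dyadic groups and share $O(\log N)$ dyadic window lengths. On average, then, each group can be harmed by only a bounded number of levels.

## 3. Large excursions of a stationary process

For a finite interval $I\subset\mathbb Z$, let $M(I)$ be the maximum of $|\sum_{t\in J}\varepsilon_t|$ over all subintervals $J\subseteq I$. Put $M_i=M(\{1,\dots,2^i\})$ and
$$D(\lambda)=\sum_{i\ge0}4^{-i}E\big[M_i^2\,\mathbf 1(M_i>\lambda)\big].$$
This function will control the risks for all sample sizes simultaneously. For Gaussian white noise it is $O(\lambda^{-2})$. In general, the same holds on logarithmic average.

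**Proposition 3.1.** *Under (A2) and (A3), $D$ is finite, nonincreasing and right-continuous, and*
$$\int_0^\Lambda\lambda D(\lambda)\,d\lambda\le C\log(2+\Lambda)\qquad\text{for all }\Lambda>0,$$
*where $C$ depends only on $C_1$ and $C_2$.*

We next show that each window length can spend its fourth moment in an essentially arbitrary way. For $i\ge1$, let $\chi_i(t)$ equal $2^{-i/2}$ for $1\le t\le2^{i-1}$, equal $-2^{-i/2}$ for $2^{i-1}<t\le2^i$, and vanish otherwise. Consider a set of *types* $(i,k)\in\mathbb N^2$, with sizes $\lambda_{ik}\ge1$ and weights $w_{ik}\ge0$ such that
$$\sum_kw_{ik}\le\tfrac12\ \text{ for every }i,\qquad\sum_{i,k}w_{ik}2^i\lambda_{ik}^{-2}\le\tfrac14.\tag{3.1}$$
Define
$$g_{ik}=\lambda_{ik}2^{-i/2}\chi_i,\qquad p_{ik}=w_{ik}2^i\lambda_{ik}^{-4}\le\tfrac14.$$
The *pulse* $g_{ik}$ has total variation $4\lambda_{ik}2^{-i}$ and squared norm $\lambda_{ik}^22^{-i}$. Let the innovations $\eta_{iks}$, $s\in\mathbb Z$, be independent and symmetric, with values in $\{-1,0,1\}$ and $P(\eta_{iks}\ne0)=p_{ik}$. Set
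$$X_t=\sum_{i,k}\sum_s\eta_{iks}\,g_{ik}(t-s).$$
Type $(i,k)$ contributes $w_{ik}\lambda_{ik}^{-2}$ to the variance of $X_t$.

**Proposition 3.2.** *Suppose that (3.1) holds. Then there is a stationary process $W$, symmetric in law and independent of the innovations, such that $\varepsilon=X+W$ is pseudo-Gaussian. Moreover, $W$ is the sum of an i.i.d. $N(0,1/4)$ sequence and an independent process, and $\|W_1+\dots+W_\ell\|_6\le C\sqrt\ell$ for all $\ell$.*

The process $W$ cancels the fourth cumulants of $X$ by means of nested blocks with a random origin. Block constructions of this kind are familiar from counterexamples to the central limit theorem; see Bradley and Pruss (2009).

## 4. Main results

### 4.1 Wavelet thresholding

**Lemma 4.1.** *Under (A2) and (A3), for all $\lambda>0$ and $V\ge0$,*
$$R_n(\hat m_{n,\lambda},V)\le36V\lambda/n+1296\,D(\lambda/6)+C_1/n.$$

Together with Proposition 3.1, this gives the first part of the following theorem.

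**Theorem 4.1.**

*(i) Under (A2) and (A3), the estimator of NL satisfies*
$$\sum_{n\le N}\frac1n\;n^{2/3}R_n(\hat m_n,V)=O(\log N).$$

*(ii) Let $r_n>0$ be nonincreasing with $\sum_{n\le N}n^{-1/3}r_n=O(\log N)$. Then there is a pseudo-Gaussian process for which $R_n(\hat m_n,0)\ge cr_n$ for all large $n$.*

A set $A\subset\mathbb N$ has logarithmic density zero if $\sum_{n\in A,\,n\le N}1/n=o(\log N)$. By (i) and Markov's inequality, for any sequence $\omega_n\to\infty$ we have
$$R_n(\hat m_n,V)\le\omega_nn^{-2/3}$$
outside a set of logarithmic density zero. No mixing condition and no moment beyond the fourth is needed.

### 4.2 The possible minimax rates

The constrained least squares estimator has no threshold, and its risk bound holds for all $\lambda$ simultaneously.

**Lemma 4.2.** *Under (A2) and (A3),*
$$R_n(\tilde m_n,V)\le\inf_{\lambda\ge0}\big\{8V\lambda/n+4D(\lambda)\big\}+C_1(1+\log_2n)/n.$$

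This replaces the first power in Theorem 4.1 by the third, and no estimator can do better.

**Theorem 4.2.**

*(i) Under (A2) and (A3), the sequence $r_n=R_n(\tilde m_n,V)$, and hence also $r_n=R_n^*(V)$, satisfies*
$$\sum_{n\le N}\frac1n\big(n^{2/3}r_n\big)^3=O(\log N).\tag{4.1}$$

*(ii) Let $r_n>0$ be nonincreasing and satisfy (4.1). Then there is a pseudo-Gaussian process for which $R_n^*(V)\ge cr_n$ for all large $n$.*

*(iii) Suppose in addition that $r_n\ge n^{-2/3}$ and that, for some $\delta>0$, $n^\delta r_n$ is nonincreasing and $n^{1-\delta}r_n$ is nondecreasing. Then the process in (ii) can be chosen so that*
$$R_n^*(V)\asymp R_n(\tilde m_n,V)\asymp r_n.$$

Thus, among sequences with the regularity in (iii), condition (4.1) is necessary and sufficient for being the minimax rate of some stationary process satisfying (A2).

**Remark.**

1) For every such process, $\liminf n^{2/3}R_n^*(V)<\infty$. No process has the rate $n^{-2/3}\omega_n$ with $\omega_n\to\infty$, however slowly.

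2) Let $n_l=2^{2^l}$ and
$$\omega_n=\max\Big\{1,\ \sup_l\,(\log n_l)\min(n/n_l,\,n_l/n)^{1/2}\Big\}.$$
Then
$$\sum_{n\le N}\frac{\omega_n}n\le C\log N+C\sum_l(\log n_l)\min\{1,(N/n_l)^{1/2}\}=O(\log N).$$
Theorem 4.1(ii) with $r_n=n^{-2/3}\omega_n$ shows that a single process can make the bound of NL sharp for infinitely many $n$. Theorem 4.2(iii), with $r_n=n^{-2/3}\omega_n^{1/3}$ and $\delta=1/6$, gives a process whose minimax risk oscillates forever between the orders $n^{-2/3}$ and $n^{-2/3}(\log n)^{1/3}$. The peaks cover the intervals $[n_l,2n_l]$, so logarithmic density cannot be replaced by natural density.

3) These peaks cannot be higher. Proposition 3.1 and monotonicity give $\lambda^2D(\lambda)\le C\log(2+\lambda)$, and we may take $\lambda=(n\log n)^{1/3}$ in Lemma 4.2.

4) The processes in the lower bounds are ergodic. We do not claim that they are strongly mixing, and we leave the corresponding classification for strongly mixing errors open.

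### 4.3 Data-driven thresholds

The estimator $\tilde m_n$ requires $V$, and NL tune $K$ in their simulations with knowledge of the true trend. It is natural to try to tune from the data instead. In Gaussian white noise, a single thresholding estimator attains the rate $n^{-2/3}$ under (A1) and the rate $n^{-1}$ for constant trends, both up to logarithmic factors (Donoho et al., 1995). Under (A2) this is impossible, even for one known error law.

**Theorem 4.3.**

*(i) For each $V>0$ there is a pseudo-Gaussian process such that, for all large $n$ and all estimators $\hat m$,*
$$R_n(\hat m,0)\,R_n(\hat m,V)^2\ge cV^2n^{-2},$$
*where $c>0$ is an absolute constant.*

*(ii) Under (A2) and (A3), for every $\alpha\in[1/3,1/2]$,*
$$\sum_{n\le N}\frac1n\Big\{n^{2\alpha}R_n(\hat m_{n,n^\alpha},0)+n^{1-\alpha}R_n(\hat m_{n,n^\alpha},V)\Big\}=O(\log N).$$

For the process in (i), an estimator with rate $n^{-2/3}$ under (A1) cannot estimate a constant trend any faster than that. An estimator with rate $n^{-1}$ for constant trends cannot beat the linear rate $n^{-1/2}$ under (A1). By (ii), deterministic thresholds attain, on logarithmic average, every compromise between these two extremes. Part (i) is a constrained risk inequality in the spirit of Brown and Low (1996).

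## 5. Proofs of the main results

**Proof of Proposition 3.1.** Lemma 7.2 of NL states that (A2) implies
$$E\Big(\sum_t a_t\varepsilon_t\Big)^4\le3C_1^2\Big(\sum_t a_t^2\Big)^2+C_2\sum_t a_t^4.$$
Lemma 6.1 therefore gives $EM_i^4\le C4^i$ and $EM_i^2\le C2^i$. Hence $D(0)<\infty$, and monotonicity and right-continuity follow. By Fubini's theorem,
$$\int_0^\Lambda\lambda D(\lambda)\,d\lambda=\frac12\sum_i4^{-i}E\big[M_i^2(M_i\wedge\Lambda)^2\big]\le C\sum_i\min(1,\Lambda^22^{-i})\le C\log(2+\Lambda).\qquad\square$$

**Proof of Proposition 3.2.** The summands of $X_t$ are independent and symmetric. Their variances add up to $\sum w_{ik}\lambda_{ik}^{-2}<\infty$, and their fourth moments add up to $\sum w_{ik}4^{-i}<\infty$. The series thus converges almost surely and in $L^4$. The autocovariance $c_X$ satisfies
$$\sum_h|c_X(h)|\le\sum_{i,k}p_{ik}\Big(\sum_t|g_{ik}(t)|\Big)^2=\sum_{i,k}p_{ik}\lambda_{ik}^2\le\tfrac14.$$
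The fourth cumulant of $\eta_{iks}$ is $p_{ik}(1-3p_{ik})$. Hence
$$\mathrm{cum}(X_{t_1},\dots,X_{t_4})=\sum_i\gamma_i2^{-i}\sum_{s\in\mathbb Z}\prod_{\nu=1}^4\chi_i(t_\nu-s),\tag{5.1}$$
where $\gamma_i=\sum_kw_{ik}(1-3p_{ik})\in[0,1/2]$.

Let $U$ be a uniformly distributed 2-adic integer. That is, its residues $U_i$ modulo $2^i$ are uniform and satisfy $U_{i+1}\equiv U_i\pmod{2^i}$. Given $U$, the sequences $\chi_i(\cdot-s)$ with $i\ge1$ and $s\equiv U_i\pmod{2^i}$ are orthonormal. Every $t$ lies in the support of exactly one of them for each $i$, and $\sum_{i\ge1}2^{-i}=1$. Parseval's identity therefore holds for every coordinate vector, so these sequences form an orthonormal basis of $\ell^2(\mathbb Z)$.

Let $\zeta_{is}$, for $i\ge1$ and $s\in\mathbb Z$, be independent and symmetric. Let $|\zeta_{is}|=(3/2-2\gamma_i)^{1/2}$ with probability $1/(3-4\gamma_i)$, and $\zeta_{is}=0$ otherwise. Then $\zeta_{is}$ has variance $1/2$ and fourth cumulant $-\gamma_i$. Put
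$$H_t=\sum_{i\ge1}\ \sum_{s\equiv U_i\ (\mathrm{mod}\ 2^i)}\zeta_{is}\,\chi_i(t-s).$$
This series converges uniformly. Given $U$, the $H_t$ are centred and uncorrelated with variance $1/2$. Since these conditional moments do not depend on $U$, the fourth cumulants of $H$ are the averages of the conditional ones. As $P(s\equiv U_i)=2^{-i}$, they are exactly the negatives of (5.1).

Let $Z$ be a centred stationary Gaussian process with autocovariance $\frac14\mathbf 1(h=0)-c_X(h)$. It exists because $\sum_h|c_X(h)|\le1/4$. Let $Z'$ be i.i.d. $N(0,1/4)$. Take all these ingredients independent, and put $W=H+Z+Z'$. Then $X+W$ is symmetric in law, is uncorrelated with unit variance, and has vanishing fourth cumulants.

Since $Z$ has a spectral density, it can be realized as a moving average of i.i.d. variables. Thus $X+W$ is a factor of the product of the ergodic rotation $U\mapsto U-1$ and the shift on an i.i.d. array. The product of an ergodic and a mixing transformation is ergodic (Petersen, 1983, Section 2.6). Hence $X+W$ is stationary and ergodic.

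Finally, given $U$, the sum $H_1+\dots+H_\ell$ is a linear combination of the independent, symmetric and uniformly bounded $\zeta_{is}$, and the squared coefficients add up to $\ell$. Khintchine's inequality bounds its $L^6$ norm by $C\sqrt\ell$. The same bound holds for the Gaussian parts. $\square$

**Proof of Lemma 4.1.** Write $\beta=\langle m,\varphi_{j,l}\rangle$ and $\xi=\langle\varepsilon,\varphi_{j,l}\rangle$. By (2.2), $|\hat\beta-\beta|\le\tau_j+|\xi|$ always, and $\hat\beta=0$ if $|\beta|<\tau_j/2$ and $|\xi|\le\tau_j/2$. As in Theorem 3.1 of NL, it follows that
$$(\hat\beta-\beta)^2\le9(\beta^2\wedge\tau_j^2)+9\,\xi^2\,\mathbf 1(|\xi|>\tau_j/2).$$
By Lemma 6.3, the first terms add up to at most $36V\lambda$.

For the second terms, (2.1) gives
$$|\xi|\le(1/n_1+1/n_2)^{1/2}M(I_{j,l})\le3\ell_j^{-1/2}M(I_{j,l}).$$
Choose $i$ with $2\ell_j\le2^i<4\ell_j$. By (A3), $M(I_{j,l})$ is stochastically dominated by $M_i$. Level $j$ has at most $n/\ell_j$ coefficients, so
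$$\sum_lE\big[\xi^2\mathbf 1(|\xi|>\tau_j/2)\big]\le9n\ell_j^{-2}E\big[M_i^2\mathbf 1(M_i>\lambda/6)\big]\le144\,n\,4^{-i}E\big[M_i^2\mathbf 1(M_i>\lambda/6)\big].$$
Different levels $j$ correspond to different $i$. The coefficient of $n^{-1/2}\mathbf 1$ has variance at most $C_1$. Summing and dividing by $n$ proves the claim. $\square$

**Proof of Theorem 4.1.** (i) Let $0<\alpha\le1/2$ and $b>0$. The function $x^{2\alpha-1}D(bx^\alpha)$ is nonincreasing, so Proposition 3.1 gives
$$\sum_{n\le N}n^{2\alpha-1}D(bn^\alpha)\le\frac1{\alpha b^2}\int_0^{bN^\alpha}\lambda D(\lambda)\,d\lambda=O(\log N).\tag{5.2}$$
The levels which $\hat m_n$ leaves unchanged add at most $2C_1n^{-2/3}$ to the bound of Lemma 4.1. Thus
$$R_n(\hat m_n,V)\le Cn^{-2/3}+CD(Kn^{1/3}/6),$$
and (5.2) with $\alpha=1/3$ applies.

(ii) Put $b_k=2^{2k/3}r_{2^k}$. By monotonicity, $b_k\le2\sum_{2^{k-1}<n\le2^k}n^{-1/3}r_n$, so $\sum_{k\le L}b_k=O(L)$. Take the process of Lemma 6.4 with $\lambda_k=16K2^{k/3}$.

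Let $m=0$ and $2^k\le n<2^{k+1}$ with $k$ large. Fix $i\in\mathcal J_k$ and put $j=k-i$. Then $2^j\ge n^{1/3}$, so this level is thresholded. Also $2^i\le\ell_j<2^{i+1}$ and
$$\tau_j\le\lambda_k2^{-i/2}/8.$$
Both halves of $I_{j,l}$ have at least $2^{i-1}$ elements. By (2.1) and $n_1+n_2\le2^{i+1}$, we have $|\varphi_{j,l}|\ge2^{-i/2}/2$ on $I_{j,l}$.

Consider the $2^{i-3}$ positions $s$ for which $\chi_i(\cdot-s)$ changes sign $d$ steps to the right of $\varphi_{j,l}$, where $0\le d<2^{i-3}$. For these positions,
$$\langle\chi_i(\cdot-s),\varphi_{j,l}\rangle\ge2^{-i-1}(2^i-3d)\ge5/16.$$
Since $2^ip_{ik}\le1$, with probability at least $2^{i-4}p_{ik}$ exactly one of the corresponding innovations $\eta_{iks}$ is nonzero. The rest of $\xi=\langle\varepsilon,\varphi_{j,l}\rangle$ is symmetric and independent of these innovations. So with probability at least $2^{i-5}p_{ik}$ we have $|\xi|\ge\frac5{16}\lambda_k2^{-i/2}$, and then $|\hat\beta|\ge\frac3{16}\lambda_k2^{-i/2}$. Hence
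$$E\hat\beta^2\ge c\,p_{ik}\lambda_k^2=c\,w_{ik}2^i\lambda_k^{-2}.$$
Summing over the $2^{k-i}$ coefficients of the level and over $i\in\mathcal J_k$ gives
$$R_n(\hat m_n,0)\ge c\lambda_k^{-2}\sum_iw_{ik}\ge c\,r_{2^k}\ge c\,r_n.\qquad\square$$

**Proof of Lemma 4.2.** Combine the two parts of Lemma 6.2. $\square$

**Proof of Theorem 4.2.** (i) Let $x_n=\inf\{\lambda\ge0:D(\lambda)\le\lambda/n\}$. Then $D(x_n)\le x_n/n$ and $x_n\le nD(0)$. Lemma 4.2 gives
$$R_n(\tilde m_n,V)\le C(x_n+1+\log n)/n.$$
Since $\sum_n n^{-2}(1+\log n)^3<\infty$, it suffices to bound $\sum_{n\le N}n^{-2}x_n^3$.

If $\lambda<x_n$, then $n>\lambda/D(\lambda)$. Moreover, $\sum_{n>x}n^{-2}\le2/x$ for every $x>0$. Therefore
$$\sum_{n\le N}\frac{x_n^3}{n^2}=3\int_0^{ND(0)}\lambda^2\sum_{n\le N}\frac{\mathbf 1(\lambda<x_n)}{n^2}\,d\lambda\le6\int_0^{ND(0)}\lambda D(\lambda)\,d\lambda=O(\log N).$$

(ii) Put $\rho_k=\max(1,2^{2k/3}r_{2^k})$. Since $4^kr_{2^k}^3\le4\sum_{2^{k-1}<n\le2^k}nr_n^3$, we have $\sum_{k\le L}\rho_k^3=O(L)$. Take the process of Lemma 6.4 with
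$$b_k=\rho_k^3,\qquad\lambda_k=\rho_k2^{k/3},\qquad\kappa\le V/64.$$
Let $X^{(k)}$ be the part of $X$ formed by the types $(i,k)$ with $i\in\mathcal J_k$. Then
$$\frac\kappa{10}\rho_k2^{-2k/3}\le\mathrm{var}(X_t^{(k)})\le\kappa\rho_k2^{-2k/3}.\tag{5.3}$$

Let $2^k\le n<2^{k+1}$ with $k$ large, and restrict all sequences to $\{1,\dots,n\}$. We have
$$\mathrm{TV}(X^{(k)})\le T:=\sum_{i\in\mathcal J_k}\ \sum_{-2^i<s<n}4\lambda_k2^{-i}|\eta_{iks}|.$$
Each inner sum has at most $2^{k+2}$ terms, so
$$ET\le16\cdot2^k\lambda_k^{-3}\sum_iw_{ik}\le16\kappa\le V/4.$$
Each summand of $T$ is at most $4\rho_k2^{-k/15}$, which is below $V/2$ for large $k$.

Let $G=\{T\le V\}$. Markov's inequality gives $P(G)\ge3/4$ and $P(G\mid\eta_{iks}\ne0)\ge P(T\le V/2)\ge1/2$. The event $G$ does not depend on the signs of the innovations. Consequently,
$$E[X^{(k)}\mathbf 1_G]=0,\qquad E\big[\|X^{(k)}\|^2\mathbf 1_G\big]\ge\tfrac12E\|X^{(k)}\|^2.\tag{5.4}$$

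We now give the signal the same law as a part of the noise, a device taken from Proposition 3.1 of NL. Let $\theta$ be a copy of $X^{(k)}$ built from new, independent innovations, and let $G'$ be the corresponding event. Put $Y=\theta+\varepsilon$. Exchanging the innovations of $\theta$ and $X^{(k)}$ preserves the joint law and leaves $Y$ and $G\cap G'$ unchanged. Since $\mathrm{TV}(\theta)\le V$ on $G'$, every estimator satisfies
$$\begin{aligned}
nR_n(\hat m,V)&\ge E\big[\|\hat m-\theta\|^2\mathbf 1_{G\cap G'}\big]
=\tfrac12E\big[\big(\|\hat m-\theta\|^2+\|\hat m-X^{(k)}\|^2\big)\mathbf 1_{G\cap G'}\big]\\
&\ge\tfrac14E\big[\|\theta-X^{(k)}\|^2\mathbf 1_{G\cap G'}\big]
=\tfrac12P(G)\,E\big[\|X^{(k)}\|^2\mathbf 1_G\big].
\end{aligned}$$
By (5.3) and (5.4), $R_n^*(V)\ge c\rho_k2^{-2k/3}\ge cr_n$.

(iii) We bound the risk of $\tilde m_n$ for the same process. Now $\lambda_q=2^qr_{2^q}$ for all $q$. Let $2^k\le n<2^{k+1}$, so that $\lambda_k\asymp nr_n$. Write
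$$\varepsilon=W+X'+X'',\qquad X'=\sum_{q\le k}X^{(q)},\qquad X''=\sum_{q>k}X^{(q)}.$$
We split each of the three terms as $u+v$, in the sense of Lemma 6.2(i).

For $X''$ take $u=0$. By (5.3) and the monotonicity of $n^\delta r_n$,
$$E\|X''\|^2\le\kappa n\sum_{q>k}r_{2^q}\le Cnr_n.$$

For $W$, Lemma 6.1 with $p=6$ shows that the associated function $D_W$ satisfies
$$D_W(\lambda)\le C\sum_i\min(2^{-i},2^i\lambda^{-4})\le C\lambda^{-2}.$$
Apply Lemma 6.2(ii) to $W$ with $\lambda=\lambda_k$. Since $\lambda_k^{-2}\le r_{2^k}$, this gives $\Lambda\le2\lambda_k$ and $E\|v\|^2\le Cnr_n$.

For $X'$, note that the cumulative sums of a pulse of type $(i,q)$ are at most $\lambda_q/2$ in absolute value and vanish outside its support. Hence $X'_t=Q_t-Q_{t-1}$ with
$$|Q_t|\le\sum_{q\le k}\lambda_qN_{q,t},$$
where $N_{q,t}$ counts the pulses of $X^{(q)}$ which cover $t$. This count is a sum of independent Bernoulli variables with mean at most $2^{-q/10}$, by Lemma 6.4. Therefore
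$$P\Big(\max_{0\le t\le n}N_{q,t}\ge\nu\Big)\le2^{k+1-q\nu/10},\qquad\nu=1,2,\dots,$$
and this maximum has $L^2$ norm at most $Ck/q\le C(1+k-q)$. Since $\lambda_q\le2^{-\delta(k-q)}\lambda_k$, the variable $Q^*=\max_{0\le t\le n}|Q_t|$ satisfies $\|Q^*\|_2\le C\lambda_k$. Take for $v$ the constant vector equal to the sample mean of $X'$. Then $\Lambda\le2Q^*$ and $E\|v\|^2\le C\lambda_k^2/n\le Cnr_n$.

Adding the three decompositions gives $E\Lambda\le Cnr_n$ and $E\|v\|^2\le Cnr_n$. Lemma 6.2(i) yields $R_n(\tilde m_n,V)\le Cr_n$. $\square$

**Proof of Theorem 4.3.** Part (ii) follows from Lemma 4.1 and (5.2), because $n^{-1}\le n^{-2\alpha}\le n^{\alpha-1}$.

For (i), put $h=V/4$. Use one type for each $i\ge i_0$, with $\lambda_i=h2^i$ and $w_i=1/2$; we drop the index $k$. For large $i_0$, we have $\lambda_i\ge1$ and (3.1) holds. Each pulse has total variation $V$, and $p_i=h^{-4}8^{-i}/2$. Let $\varepsilon$ be the process of Proposition 3.2, and write $r=R_n(\hat m,V)$ and $r_0=R_n(\hat m,0)\le r$.

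The noise contains an independent i.i.d. $N(0,1/4)$ summand. Comparison with the estimation of a normal mean gives $r_0\ge1/(4n)$. This proves the claim for large $n$ if $r>h^2/32$.

Otherwise put $e=\max\{8r,(h/n)^{2/3}\}$ and choose $i$ such that
$$e\le b:=h^22^i/n<2e.$$
For $n$ larger than a bound depending only on $V$, we have $i\ge i_0$ and $2^i\le n/2$. Moreover,
$$np_i=\frac{h^2}{2n^2b^3}\le\frac12.$$

For $s\in S=\{0,\dots,n-2^i\}$, the pulse $f_s=g_i(\cdot-s)$ lies inside the sample, and $\|f_s\|^2=nb$. Let $\varepsilon^\circ$ be the noise without the terms $\eta_{is}f_s$, $s\in S$. With probability at least $1/2$, all these innovations vanish. Considering the trend $f_s$, we obtain
$$E\|\hat m(f_s+\varepsilon^\circ)-f_s\|^2\le2nr\le nb/4.$$
The triangle inequality then gives $E\|\hat m(f_s+\varepsilon^\circ)\|^2\ge nb/4$.

Now let the trend be zero. For each $s\in S$, with probability at least $p_i/4$ we have $\eta_{is}=1$ while the other innovations indexed by $S$ vanish. On this event the data are again $f_s+\varepsilon^\circ$. These events are disjoint, so
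$$r_0\ge\frac n2\cdot\frac{p_i}4\cdot\frac b4=\frac{h^2}{64n^2b^2}\ge\frac{h^2}{256n^2e^2}.$$
If $e=(h/n)^{2/3}$, this gives $r\ge r_0\ge e/256$. In either case, therefore, $e\le256r$, and $r_0r^2\ge2^{-24}h^2n^{-2}$. $\square$

## 6. Some auxiliary results

A *dyadic interval* is a set of the form $\{b2^i+1,\dots,(b+1)2^i\}$. The first lemma is a standard maximal inequality; compare Móricz (1976).

**Lemma 6.1.** *Let $(\varepsilon_t)$ be strictly stationary with $\|\varepsilon_1+\dots+\varepsilon_\ell\|_p\le\sigma\sqrt\ell$ for some $p\ge4$ and all $\ell$. Then $\|M_i\|_p\le13\sigma2^{i/2}$.*

*Proof.* Every subinterval of $\{1,\dots,2^i\}$ is a disjoint union of dyadic intervals, with at most two of each length. There are $2^{i-j}$ dyadic intervals of length $2^j$. Hence
$$\|M_i\|_p\le2\sum_{j\le i}2^{(i-j)/p}\sigma2^{j/2}\le2\sigma2^{i/2}\sum_{d\ge0}2^{-d/4}\le13\sigma2^{i/2}.\qquad\square$$

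The next decomposition is a dyadic substitute for the taut string of Mammen and van de Geer (1997) and Davies and Kovac (2001).

**Lemma 6.2.**

*(i) Suppose that (A1) holds and that $(\varepsilon_1,\dots,\varepsilon_n)=u+v$ with $\sum_tu_t=0$. Let $\Lambda=\max_t|u_1+\dots+u_t|$. Then*
$$\|\tilde m_n-m\|^2\le4V\Lambda+\|v\|^2.$$

*(ii) Let $(\varepsilon_t)$ be strictly stationary with $E(\varepsilon_1+\dots+\varepsilon_\ell)^2\le C_1\ell$ for all $\ell$. For every $\lambda\ge0$ there is such a decomposition with $\Lambda\le2\lambda$ and*
$$E\|v\|^2\le4nD(\lambda)+C_1(1+\log_2n).$$

*Proof.* (i) Put $\Delta=\tilde m_n-m$. Since $\tilde m_n$ is the projection of $Y$ onto a closed convex set containing $m$, we have $\|\Delta\|^2\le\langle\varepsilon,\Delta\rangle$. Summation by parts gives $\langle u,\Delta\rangle\le\Lambda\,\mathrm{TV}(\Delta)\le2V\Lambda$. Finally, $\langle v,\Delta\rangle\le(\|v\|^2+\|\Delta\|^2)/2$.

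(ii) The binary expansion of $n$ partitions $\{1,\dots,n\}$ into at most $1+\log_2n$ dyadic intervals. Keep halving any interval $I$ with $|I|\ge2$ and $M(I)>\lambda$. On each final interval, let $v$ equal the average of $\varepsilon$ over that interval. The partial sums of $u=\varepsilon-v$ vanish at the right endpoints of the final intervals and are bounded by $2\lambda$ in between.

Each initial interval that is not split contributes at most $C_1$ to $E\|v\|^2$. Every other final interval is a half of some $I$ with $M(I)>\lambda$, and it contributes at most $2M(I)^2/|I|$ to $\|v\|^2$. Each $I$ has two halves, and there are at most $n2^{-i}$ dyadic intervals of length $2^i$. Taking expectations proves the claim. $\square$

The following is Lemma 4.1 of NL for general $\lambda$, with a shorter proof.

**Lemma 6.3.** *Under (A1), $\ \sum_{j,l}\langle m,\varphi_{j,l}\rangle^2\wedge\tau_j^2\le4V\lambda$.*

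*Proof.* Let $V_{j,l}$ be the variation of $m$ on $I_{j,l}$ and put $u_{j,l}=\ell_jV_{j,l}$. Since $\varphi_{j,l}$ sums to zero, (2.1) gives $|\langle m,\varphi_{j,l}\rangle|\le\ell_j^{1/2}V_{j,l}$. Terms with $V_{j,l}=0$ vanish, and for the others
$$\langle m,\varphi_{j,l}\rangle^2\wedge\tau_j^2\le V_{j,l}\min(u_{j,l},\lambda^2/u_{j,l}).$$
Write the first factor as the sum of $|m_{t+1}-m_t|$ over the pairs $\{t,t+1\}\subseteq I_{j,l}$. For fixed $t$, the intervals containing this pair are nested, and $u_{j,l}$ at least halves from one to the next. The corresponding minima therefore add up to at most $4\lambda$. $\square$

**Lemma 6.4.** *Let $b_k>0$ satisfy $\sum_{k\le L}b_k\le BL$ for all $L$, and let $\lambda_k\ge c_02^{k/3}$ for some $c_0>0$. For $0<\kappa\le1/(3B)$, consider the types $(i,k)$ with $k\ge k_0$ and $i\in\mathcal J_k=\mathbb Z\cap[2k/5,3k/5]$, and set*
$$\lambda_{ik}=\lambda_k,\qquad w_{ik}=\kappa b_k/k.$$
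*If $k_0$ is large, then $\lambda_{ik}\ge1$ and (3.1) holds, so Proposition 3.2 yields a pseudo-Gaussian process. Moreover,*
$$\kappa b_k/10\le\sum_iw_{ik}\le\kappa b_k,\qquad\sum_i2^ip_{ik}\le2^{-k/10}.$$

*Proof.* For $k\ge10$, the set $\mathcal J_k$ has between $k/10$ and $k$ elements. This gives the bounds on $\sum_iw_{ik}$. A given $i$ is used only by indices $k\in[5i/3,5i/2]$, so
$$\sum_kw_{ik}\le\kappa\cdot\frac3{5i}\cdot\frac{5i}2B\le\frac12.$$
Since $b_k\le Bk$ and $2^i\le2^{3k/5}$, we also have
$$\sum_iw_{ik}2^i\lambda_k^{-2}\le Ck2^{-k/15},\qquad\sum_i2^ip_{ik}\le Ck2^{-2k/15}.$$
The remaining claims follow for large $k_0$. $\square$
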